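\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{Stability Beyond Random Sampling:\\ A Fourth-Root Bound for $(p,r)$-Stable Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of size $k$ is $(p,r)$-stable if no $p$-fraction of the voters ranks one outsider above a common set of more than $(1-r)k$ members. Scriven and Kohli proved that complete party list elections with an odd number of voters admit a $(\frac12,r)$-stable committee for $r\le\frac12-\frac{\ell}{2k}$, where $\ell$ counts the parties in the top component of the majority graph. We show that, for an absolute constant $K$ and every $p$, every election with at least $k$ candidates admits a $(p,r)$-stable committee for $0<r\le p-Kk^{-3/4}$. This is a loss of $O(k^{1/4})$ seats, below the order $\sqrt{k}$ incurred for fixed $p<1$ by the random rounding behind known results on undominated sets. Conversely, if $p<1$ and $\ceil{rk}\ge pk$, some election has no stable committee. We do not know whether the exponent $1/4$ is optimal. In the setting of Scriven and Kohli we also obtain $r=\frac12+\frac1{2\ell}-O(\sqrt{\ell}/k)$, and the first two terms are best possible for odd $\ell$.
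\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

An elected committee is hard to defend if many voters agree that some rejected candidate is better than many of its members. Condorcet's paradox shows that such objections cannot be ruled out altogether. One can still ask how large a group of objectors, and how large a part of the committee, must be tolerated in the worst case.

Scriven and Kohli \cite{SK} make this question precise with \emph{$(p,r)$-stability}, which forbids a $p$-fraction of the voters from jointly preferring an outsider to more than $(1-r)k$ of the $k$ members. Their main existence result in the interior of the $(p,r)$-square \cite[Theorem 8]{SK} concerns complete party list elections with an odd number of voters. It provides a $(\frac12,r)$-stable committee whenever
\begin{equation}\label{eq:SK}
r\le \frac12-\frac{\ell}{2k},
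\end{equation}
where $\ell$ is the number of parties in the top component of the majority graph. Call $(p-r)k$ the \emph{loss} of such a guarantee. The loss in \eqref{eq:SK} is $\ell/2$ seats, so the guarantee is empty once $\ell\ge k$.

We prove that a loss of $O(k^{1/4})$ seats suffices for every $p$, for unrestricted preferences, and for any numbers of voters and candidates (Theorem \ref{thm:main}). This is much less than the fluctuation of a randomly sampled committee. The gain comes from the requirement that objectors agree on \emph{which} members they rank below the outsider. For $p<1$ the loss must be positive (Theorem \ref{thm:lower}), although a gap remains between the two bounds. Under the hypotheses of \eqref{eq:SK}, we also replace its right-hand side by $\frac12+\frac1{2\ell}-\frac1k\min\{\ell/4,O(\sqrt\ell)\}$, which is larger for all $k$ and $\ell$ (Theorem \ref{thm:lists}).

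Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} fixes notation. Section \ref{sec:stability} treats unrestricted preferences, Section \ref{sec:lists} treats party lists, and Section \ref{sec:discussion} lists open questions. The proofs are collected in the Appendices.

\subsection{Related Works}\label{sec:related}

The case $r=1/k$ is local stability \cite{AEFLS}, which is closely tied to Condorcet winning sets \cite{ELS}. Jiang, Munagala and Wang \cite{JMW} showed that it can always be achieved with $p=O(1/k)$. The constant was improved by Charikar et al.\ \cite{CLRVW}, and then to about $4.91$ using ideas of Song, Nguyen and Lin \cite{SNL}; see \cite{CRW}.

The closest work for larger $r$ is \cite{SNL}. There, a set is \emph{$(t,\alpha)$-undominated} if, for each outsider, at most an $\alpha$-fraction of the voters rank fewer than $t$ members above it. Such sets exist with size at most $\delta(t)t/\alpha$, where $\delta(t)\to1$ as $t\to\infty$. A $(t,\alpha)$-undominated committee is $(p,t/k)$-stable for all $p>\alpha$. For fixed $p$, their theorem therefore already gives a loss of $o(k)$, and we know of no better earlier bound for unrestricted preferences. Their $\delta(t)$ comes from a Chernoff bound for a random rounding, and for fixed $p<1$ such a bound does not go below order $\sqrt k$ seats. Our result concerns stability and does not improve their bound for undominated sets. Their theorem also covers $p=O(k^{-3/4})$, where ours is empty.

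Our proof borrows from two sources. First, we assign a challenger to each committee and seek a fixed point at which challengers are distributed like members. This device appears, with independent sampling, in Colinot and Newman \cite{CN}, who credit it to a proof of Ramakrishnan. Second, we round fractional committees using discrepancy theory. The random walk and its concentration bound are those of Bansal and Garg \cite{BG} and Bansal \cite{Bansal}. Freezing a constraint when it exhausts a budget follows Lovett and Meka \cite{LM}, and chaining through covers follows Matou\v{s}ek \cite{Mat}. The new ingredient is Lemma \ref{lem:packing}, which shows that at the fixed point the relevant sets have small covers, so that these tools apply however many voters there are.

Our impossibility result uses a product of two cyclic profiles, as do the lower bounds in \cite{ELS,CLRVW}. The adaptation in \cite{SNL} rules out $(t,\alpha)$-undominated committees for $\alpha<\frac{t+1}{k+1}$. Stability is a weaker requirement, so it needs a separate argument.

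\section{Preliminaries}\label{sec:prelim}

An election $E=(C,V,\succ)$ has a set $C$ of $m$ candidates, a set $V$ of $n$ voters, and a strict ranking $\succ_v$ of $C$ for each $v\in V$. A \emph{committee} is a set $S\subseteq C$ of size $k$, and we always assume $m\ge k$. A \emph{prefix} of $v$ is a set consisting of her $j$ favorite candidates, for some $0\le j\le m$. Throughout, $p,r\in(0,1]$.

\begin{defn}[Stability \cite{SK}]
A committee $S$ is \emph{$(p,r)$-stable} if there are no $c\in C\setminus S$, $V^*\subseteq V$ and $S^*\subseteq S$ such that $|V^*|\ge pn$, $|S^*|>(1-r)k$, and every voter in $V^*$ prefers $c$ to every member of $S^*$.
\end{defn}

For a given $k$, stability is \emph{realizable} for $E$ if $E$ has a stable committee. It is \emph{universally realizable} if this holds for every election with at least $k$ candidates.

\begin{defn}[Complete party lists \cite{SK}]
In a \emph{complete party list election}, $C$ is partitioned into ordered lists of $k$ candidates each. Every voter ranks each list consecutively and in its given order, so voters differ only in how they order the lists.
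\end{defn}

\section{Realizability for Stability}\label{sec:stability}

\subsection{Universal Realizability}

Our main result is slightly stronger than stability, since two voters from any large group are enough to refute its objection.

\begin{thm}\label{thm:main}
There is an absolute constant $K$ such that the following holds for every $k$, every $p\in(0,1]$ and every election with at least $k$ candidates. There is a committee $S$ such that, for each $c\in C\setminus S$, every $V^*\subseteq V$ with $|V^*|\ge pn$ contains voters $v,w$ (possibly equal) with
\[
\bigl|\{d\in S: d\succ_v c\ \text{ or }\ d\succ_w c\}\bigr|\ \ge\ pk-Kk^{1/4}.
\]
In particular, $(p,r)$-stability is universally realizable whenever $0<r\le p-Kk^{-3/4}$.
\end{thm}

The constant produced by our proof is large, and we have not tried to reduce it. The next result shows that, except at $p=1$, the error term cannot be removed.

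\begin{thm}\label{thm:lower}
If $p<1$ and $\ceil{rk}\ge pk$, then some complete party list election with an odd number of voters has no $(p,r)$-stable committee of size $k$.
\end{thm}

The necessary condition in \cite{SK} is $\ceil{rk}\floor{1/p}\le k$, which excludes nothing for $p>\frac12$. Theorem \ref{thm:lower} excludes every $r\ge p$ when $p<1$. At $p=1$, the top $k$ candidates of any one voter form a stable committee. We obtain the following description of the limiting region, whose positive half can also be deduced from \cite{SNL}.

\begin{cor}\label{cor:region}
Fix $p$ and $r$. If $r<p$ or $p=1$, then $(p,r)$-stability is universally realizable for all sufficiently large $k$. Otherwise it is universally realizable for no $k$.
\end{cor}

\subsection{Unpacking the Exponent}

We describe informally where $k^{1/4}$ comes from. Suppose every committee has a successful challenger. A fixed point argument gives a random committee $S$ whose challenger has distribution $x/k$, where $S$ is itself a rounding of the vector $x$. Some voter objects with probability at least $p$. Take a prefix of hers with $x$-mass $pk-\rho$. With probability at least $\rho/k$ she objects although the challenger lies below this prefix, and then $S$ has too few members in the prefix. A rounding that is accurate on such prefixes therefore gives a contradiction.

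There may be arbitrarily many such prefixes. However, if two of them differ by much more than $\rho$, their union contains more than $pk$ members of $S$, so the two events almost never occur together. Hence only about $k/\rho$ of the prefixes can be far apart. A discrepancy argument rounds that many sets with error about $\sqrt{k/\rho}$, and the remaining differences contribute about $\sqrt\rho$. The two errors balance at $\rho=\sqrt k$.

\section{Applications to Party List Preferences}\label{sec:lists}

Theorem \ref{thm:main} applies to party lists regardless of the number of parties. When there are few parties, one can go past $r=\frac12$. If $n$ is odd, pairwise majorities define a tournament on the lists. Its \emph{top component} is the unique strongly connected component that no edge enters.

\begin{thm}\label{thm:lists}
There is an absolute constant $K'$ with the following property. Consider a complete party list election with $n$ odd and $\ell$ lists in the top component. Then $(\frac12,r)$-stability is realizable whenever
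\[
0<r\le\frac12+\frac1{2\ell}-\frac{\min\{\ell/4,\ K'\sqrt\ell\}}{k}.
\]
For every odd $\ell\ge3$ and every $k$, there is such an election in which it is not realizable for any $r>\frac12+\frac1{2\ell}$.
\end{thm}

The point $(\frac12,\frac12)$ is central to the study of majority jackpot rules in \cite{SK}, but it is not reached by \eqref{eq:SK}. Theorem \ref{thm:lists} gives a sufficient condition for it.

\begin{cor}
A complete party list election with $n$ odd has a $(\frac12,\frac12)$-stable committee whenever $k\ge\min\{\ell^2/2,\ 2K'\ell^{3/2}\}$.
\end{cor}

By Theorem \ref{thm:lower}, some condition relating $k$ and $\ell$ is necessary here.

\section{Discussion}\label{sec:discussion}

Every election has a stable committee within $O(k^{1/4})$ seats of the diagonal $r=p$, and for $p<1$ the diagonal itself cannot be guaranteed. Two questions remain. The first is the true order of the loss, since our results are consistent with its being bounded by a constant. The second is computational. The proof of Theorem \ref{thm:main} takes a fixed point in the space of distributions over committees, and it does not yield an efficient algorithm.

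\begin{thebibliography}{99}
\bibitem{AEFLS} H. Aziz, E. Elkind, P. Faliszewski, M. Lackner and P. Skowron. The Condorcet principle for multiwinner elections: from shortlisting to proportionality. \emph{IJCAI}, 2017.
\bibitem{Bansal} N. Bansal. On a generalization of iterated and randomized rounding. \emph{STOC}, 2019. arXiv:1811.01597.
\bibitem{BG} N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. \emph{STOC}, 2017.
\bibitem{Browder} F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. \emph{Mathematische Annalen} 177, 1968.
\bibitem{CLRVW} M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates suffice to win a voter majority. \emph{STOC}, 2025.
\bibitem{CRW} M. Charikar, P. Ramakrishnan and K. Wang. An exposition of five candidates suffice for a majority. arXiv:2606.14666, 2026.
\bibitem{CN} P. Colinot and A. Newman. Elections, fractional dichromatic number and domination in tournaments and digraphs. arXiv:2609.35186, 2026.
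\bibitem{ELS} E. Elkind, J. Lang and A. Saffidine. Condorcet winning sets. \emph{Social Choice and Welfare} 44, 2015.
\bibitem{JMW} Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. \emph{STOC}, 2020.
\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics} 7, 1986.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing} 44, 2015.
\bibitem{Mat} J. Matou\v{s}ek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete \& Computational Geometry} 13, 1995.
\bibitem{Nash} J. Nash. Non-cooperative games. \emph{Annals of Mathematics} 54, 1951.
\bibitem{SK} K. Scriven and N. Kohli. Coalitions, stability, and majority jackpots: frameworks for unifying majoritarian and proportional allocation in multiwinner elections. arXiv:2611.02325, 2026.
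\bibitem{SNL} H. Song, T. Nguyen and Y.-S. Lin. A few good choices. \emph{SODA}, 2026. arXiv:2506.22133.
\bibitem{Spencer} J. Spencer. Six standard deviations suffice. \emph{Transactions of the American Mathematical Society} 289, 1985.
\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section \ref{sec:stability}}

\subsection*{Proof of Theorem \ref{thm:main}}

We first develop the rounding tools (Lemmas \ref{lem:cov}--\ref{lem:covers}), and then construct and analyze the fixed point (Lemmas \ref{lem:fixed} and \ref{lem:packing}).

The theorem is trivial if $pk\le Kk^{1/4}$. By enlarging $K$, we may therefore assume throughout this proof that $k$ exceeds a sufficiently large absolute constant. All implied constants are absolute. Put
\[
L=\ln k,\qquad s=\lceil\sqrt k\,\rceil,\qquad I=\ceil{\log_2L},
\]
so that $L\le 2^I\le 2L$.

For a vector $y$ and $D\subseteq C$, write $y(D)=\sum_{c\in D}y_c$. A \emph{fractional committee} is a vector $y\in[0,1]^C$ with $y(C)=k$. Given $y$ and a committee $S$, let
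\[
\err(D)=\bigl||S\cap D|-y(D)\bigr|.
\]
An \emph{$(N,\rho)$-cover} of a family $\mathcal B$ of subsets of $C$ is a collection of at most $N$ subsets of $C$, called \emph{centers}, such that each $B\in\mathcal B$ has a center $A$ with $y(A\triangle B)\le\rho$.

\begin{lem}[cf.\ \cite{BG}]\label{lem:cov}
Let $W\subseteq\mathbb R^f$ be a subspace of dimension at least $f/2>0$. There is a positive semidefinite matrix $U$ of trace $1$, with range in $W$, such that $U\preceq2\diag(U)$.
\end{lem}

\begin{proof}
Let $G$ be positive semidefinite. Rescale the coordinates so that its diagonal entries are $0$ or $1$; rows with a zero diagonal entry vanish. The rescaled matrix has trace at most $f$, so fewer than $f/2$ of its eigenvalues exceed $2$. Hence the quadratic form of $G-2\diag(G)$ is nonpositive on a subspace of dimension greater than $f/2$. This subspace contains a unit vector $\xi\in W$, and $U=\xi\xi^\top$ satisfies
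\[
\langle G,\,U-2\diag(U)\rangle=\langle U,\,G-2\diag(G)\rangle\le0 .
\]
The expression is bilinear. By the minimax theorem, a single positive semidefinite $U$ of trace $1$ with range in $W$ satisfies this inequality for all positive semidefinite $G$ of trace $1$.
\end{proof}

We use Lemma \ref{lem:cov} to define a random walk on fractional committees. Suppose the current point $z$ has $f>0$ coordinates in $(0,1)$. Choose, depending on the history, at most $f/2$ sets to \emph{hold}, one of which is $C$. Holding only $C$ is always allowed, because $z(C)\in\Z$ forces $f\ge2$. Let $W$ be the space of vectors that are supported on the fractional coordinates and sum to zero on each held set. Take $U$ from Lemma \ref{lem:cov} and move to $z+\delta$, where
\[
\delta=\gamma\,U^{1/2}g .
\]
Here $g$ is uniform in $\{\pm1\}^f$, and $\gamma$ is the largest number in $(0,1/m]$ for which all outcomes lie in $[0,1]^C$. Held sets keep their mass and integral coordinates never move. Moreover,
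\begin{equation}\label{eq:step}
\E\delta=0,\qquad \|\delta\|_1\le1,\qquad \E\langle b,\delta\rangle^2\le2\sum_c b_c^2\,\E\delta_c^2\quad\text{for all }b\in\mathbb R^C.
\end{equation}
If $\gamma=1/m$, the step increases $\|z\|_2^2\le m$ by $m^{-2}$ in expectation. Otherwise it makes a new coordinate integral with probability at least $2^{-m}$. So the expected number of steps is finite, and the walk almost surely ends at the indicator vector of a committee.

\begin{lem}[cf.\ \cite{Bansal}]\label{lem:conc}
Start the walk at $z^0$, with any rule for choosing the held sets. Let $D\subseteq C$, $u>0$ and $\sigma\ge\sum_{c\in D}z^0_c(1-z^0_c)$. The probability that $|z(D)-z^0(D)|$ ever reaches $36(\sqrt{\sigma u}+u)$ is at most $2e^{-u}$.
\end{lem}

\begin{proof}
For $|\lambda|\le1/18$, let $\Psi(z)=\lambda z(D)+18\lambda^2\sum_{c\in D}z_c(1-z_c)$. One step changes $\Psi$ by $X-Q$, where
\[
X=\sum_{c\in D}\bigl(\lambda+18\lambda^2(1-2z_c)\bigr)\delta_c,\qquad Q=18\lambda^2\sum_{c\in D}\delta_c^2 .
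\]
The coefficients in $X$ have absolute value at most $2|\lambda|$. Condition on the history and put $\omega=\sum_{c\in D}\E\delta_c^2$. By \eqref{eq:step}, we have $|X|\le1/9$, $0\le Q\le1/18$, $\E X=0$ and $\E X^2\le8\lambda^2\omega$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
\[
\E e^{X-Q}\le1-\E Q+2\E X^2+2\E Q^2\le1-18\lambda^2\omega+16\lambda^2\omega+2\lambda^2\omega=1 .
\]
Thus $e^{\Psi}$ is a nonnegative supermartingale. For $\lambda>0$, the maximal inequality shows that $z(D)-z^0(D)$ ever reaches $b$ with probability at most $\exp(18\lambda^2\sigma-\lambda b)$. Take $b=36(\sqrt{\sigma u}+u)$ and $\lambda=\frac1{18}\min\{1,\sqrt{u/\sigma}\}$, with $\lambda=\frac1{18}$ if $\sigma=0$. Then $18\lambda^2\sigma\le u$ and $\lambda b\ge2u$, so the probability is at most $e^{-u}$. Using $-\lambda$ bounds the other tail.
\end{proof}

\begin{lem}\label{lem:round}
Let $y$ be a fractional committee and let $\mathcal F_0,\dots,\mathcal F_I$ be families of subsets of $C$ with $|\mathcal F_i|\le2^{i+1}s$. Suppose $y(F)\le150s2^{-i}$ whenever $i\ge1$ and $F\in\mathcal F_i$. Then there is a random committee $S$ such that:
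\begin{enumerate}
\item[(a)] $S$ always contains every $c$ with $y_c=1$;
\item[(b)] $\Pr\bigl[\err(D)\ge180(\sqrt{y(D)L}+L)\bigr]\le k^{-4}$ for every $D\subseteq C$;
\item[(c)] $\err(F)\le K_12^{-i/8}\sqrt s$ always holds for $F\in\mathcal F_i$, where $K_1$ is an absolute constant.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f_j=16s2^{-j}$, and let $J$ be the largest index with $f_J\ge8$. Then $f_J<16$ and $2^J\le2s$. Define
\[
u_{ij}=2i+j+2,\qquad \sigma_{ij}=300s2^{-\max(i,j)},\qquad b_{ij}=36\bigl(\sqrt{\sigma_{ij}u_{ij}}+u_{ij}\bigr).
\]
A set that lies in several families is treated as a separate copy in each.

\medskip\noindent\textbf{The phases.}
Run the walk from $y$ in phases $j=0,\dots,J$. Phase $j$ lasts until at most $f_j$ coordinates are fractional, and may be empty. A set $F\in\mathcal F_i$ becomes \emph{saturated} in phase $j$ when $z(F)$ differs by at least $b_{ij}$ from its value at the start of that phase. We hold $C$ and all sets saturated in the current phase. In phase $0$ we also hold all of $\mathcal F_0$. The phase \emph{fails} as soon as more than $f_j/4$ sets are saturated. Until then at most $f_j/2$ sets are held, since $1+2s\le f_0/4$ and $1\le f_j/4$, so every step is allowed. After a failure, or after phase $J$, we finish the walk holding only $C$.

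\medskip\noindent\textbf{Total movement.}
As long as no phase fails, the mass of $F\in\mathcal F_i$ changes by at most $b_{ij}+1$ in phase $j$, and by at most $16$ after phase $J$. Since $\max(i,j)\ge(i+j)/2$ and $I,J=O(L)$, its total change is at most
\begin{equation}\label{eq:move}
O(\sqrt s)\sum_{j\ge0}2^{-(i+j)/4}\sqrt{2i+j+2}+O(L^2)\le K_12^{-i/8}\sqrt s .
\end{equation}
The term $O(L^2)$ is absorbed because $2^i\le2L$.

\medskip\noindent\textbf{Probability of success.}
Condition on a history that reaches the start of phase $j$, at a point $z$, without failure. Let $F\in\mathcal F_i$. If $j\ge1$, at most $f_{j-1}$ coordinates are fractional, so $\sum_{c\in F}z_c(1-z_c)\le8s2^{-j}$. If $i\ge1$, then by \eqref{eq:move} this sum is at most
\[
z(F)\le150s2^{-i}+K_1\sqrt s\le300s2^{-i}.
\]
So the sum is at most $\sigma_{ij}$ unless $i=j=0$, in which case $F$ is held and cannot become saturated. By Lemma \ref{lem:conc}, the expected number of sets saturated in phase $j$ is at most
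\[
\sum_{i\ge0}2^{i+1}s\cdot2e^{-2i-j-2}\le 2s2^{-j}=f_j/8 .
\]
By Markov's inequality, the phase fails with probability at most $1/2$. Hence no phase fails with probability at least $2^{-J-1}\ge1/(4s)$.

Let $S$ be the final committee, conditioned on no phase failing. Property (a) is immediate, and (c) is \eqref{eq:move}. For (b), apply Lemma \ref{lem:conc} to the whole walk with $\sigma=y(D)$ and $u=5L$. After conditioning, the probability is at most $4s\cdot2k^{-5}\le k^{-4}$.
\end{proof}

Call a family \emph{coarsely covered} if it has an $(s,k^{3/5})$-cover. Call it \emph{finely covered} if it has a $(2^is,\,50s2^{-i})$-cover for each $i=0,\dots,I$. Both notions depend on $y$.

\begin{lem}\label{lem:covers}
There is an absolute constant $K_2$ such that, for every fractional committee $y$ and all families $\mathcal A,\mathcal B$ of subsets of $C$, some random committee satisfies (a), (b) and the following.
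\begin{enumerate}
\item If $\mathcal A$ is coarsely covered, then $\Pr[\err(B)\ge k^{1/3}]\le2k^{-4}$ for all $B\in\mathcal A$.
\item If $\mathcal B$ is finely covered, then $\Pr[\err(B)\ge K_2k^{1/4}]\le2k^{-4}$ for all $B\in\mathcal B$.
\end{enumerate}
\end{lem}

\begin{proof}
If a family does not satisfy its hypothesis, replace it by the empty family. Fix the covers, and discard centers that cover no member. Let $\mathcal F_0$ consist of the centers for $\mathcal A$ and the level-$0$ centers for $\mathcal B$. For $i\ge1$ and each level-$i$ center $A$, the triangle inequality gives a level-$(i-1)$ center $A'$ with $y(A\triangle A')\le150s2^{-i}$. Put $A\setminus A'$ and $A'\setminus A$ in $\mathcal F_i$, and apply Lemma \ref{lem:round}.

For any sets $A$ and $B$,
\begin{equation}\label{eq:triangle}
\err(B)\le\err(A)+\err(A\setminus B)+\err(B\setminus A).
\end{equation}
Iterating \eqref{eq:triangle} and using (c), every center has error at most $2K_1\sqrt s\sum_{i\ge0}2^{-i/8}=O(k^{1/4})$.

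For $B\in\mathcal A$, take a center $A$ with $y(A\triangle B)\le k^{3/5}$. By (b) and \eqref{eq:triangle}, with probability at least $1-2k^{-4}$ we have $\err(B)=O(k^{3/10}\sqrt L)$, which is less than $k^{1/3}$. For $B\in\mathcal B$, take a level-$I$ center $A$ with $y(A\triangle B)\le50s/L$. With the same probability, $\err(B)=O(k^{1/4}+\sqrt s+L)=O(k^{1/4})$.
\end{proof}

We now return to the election. Let $K\ge K_2+2$ and $t=pk-Kk^{1/4}$, and suppose that the first assertion of Theorem \ref{thm:main} fails. Then $t>0$ and $m>k$. For each committee $S$ we can fix a challenger $c_S\notin S$ and a group $V_S$ with $|V_S|\ge pn$ such that
\begin{equation}\label{eq:challenge}
\bigl|\{d\in S:d\succ_vc_S\text{ or }d\succ_wc_S\}\bigr|<t\qquad\text{for all }v,w\in V_S .
\end{equation}

Let $\Delta$ be the simplex of probability distributions over committees. For $\mu\in\Delta$ put
\[
x^\mu_c=k\,\mu[c_S=c],\qquad a^\mu_v=k\,\mu[v\in V_S].
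\]
To turn $x^\mu$ into a fractional committee, let $\bar x_c=\min\{x_c^\mu,1\}$ and
\[
y^\mu_c=\bar x_c+\frac{k-\bar x(C)}{m-\bar x(C)}\,(1-\bar x_c).
\]
For each set $B$ that is a prefix of some voter, define
\[
d_\mu(B)=\min_{v:\ B\text{ is a prefix of }v}\ \max\bigl\{pk-a_v^\mu,\ |y^\mu(B)-pk|\bigr\}.
\]
All these quantities are continuous in $\mu$. Let $\mathcal B_j(\mu)$ be the family of prefixes with $d_\mu(B)<j$.

Call $\nu\in\Delta$ a \emph{response} to $\mu$ if the following hold, with errors and covers taken with respect to $y^\mu$.
\begin{enumerate}
\item[(R1)] If $x^\mu_c\ge1$, then $\nu[c\in S]=1$.
\item[(R2)] $\nu\bigl[\err(D)\ge180(\sqrt{y^\mu(D)L}+L)\bigr]\le k^{-4}$ for every $D\subseteq C$.
\item[(R3)] If $\mathcal B_4(\mu)$ is coarsely covered and $d_\mu(B)\le3$, then $\nu[\err(B)\ge k^{1/3}]\le2k^{-4}$.
\item[(R4)] If $\mathcal B_3(\mu)$ is finely covered and $d_\mu(B)\le2$, then $\nu[\err(B)\ge K_2k^{1/4}]\le2k^{-4}$.
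\end{enumerate}

\begin{lem}\label{lem:fixed}
Some $\mu\in\Delta$ is a response to itself.
\end{lem}

\begin{proof}
The responses to a given $\mu$ form a convex set. It is nonempty by Lemma \ref{lem:covers}, applied with $\mathcal A=\mathcal B_4(\mu)$ and $\mathcal B=\mathcal B_3(\mu)$.

We claim that, for fixed $\nu$, the set $O_\nu$ of distributions to which $\nu$ is a response is open. Let $\mu_i\to\mu$ with $\mu_i\notin O_\nu$. Since $C$ is finite, we may pass to a subsequence along which the same condition fails, for the same $c$, $D$ or $B$, with the same centers, and with the same committees making up the event in question. The weak inequalities $x_c^{\mu_i}\ge1$, $d_{\mu_i}(B)\le3$ and $d_{\mu_i}(B)\le2$ pass to the limit. So do the weak inequalities defining the events, and hence the offending probability does not decrease. Finally, each member of $\mathcal B_j(\mu)$ lies in $\mathcal B_j(\mu_i)$ for all large $i$, so the same centers cover $\mathcal B_j(\mu)$ with the same radii. Thus $\mu\notin O_\nu$, which proves the claim.

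We conclude by Browder's argument \cite{Browder}. Finitely many sets $O_{\nu_1},\dots,O_{\nu_q}$ cover $\Delta$. Let $\phi_1,\dots,\phi_q$ be a continuous partition of unity subordinate to them. By convexity, $\sum_i\phi_i(\mu)\nu_i$ is a response to $\mu$. It depends continuously on $\mu$, so Brouwer's theorem gives a fixed point.
\end{proof}

Fix such a $\mu$, draw $S$ from it, and drop $\mu$ from the notation. If $x_c\ge1$, then $c\in S$ almost surely by (R1). Since $c_S\notin S$, this would give $x_c=0$. Therefore
\[
x_c<1\ \text{ for all }c,\qquad\text{and}\qquad y=x .
\]

For a voter $v$ and a prefix $P$ of $v$, let $Z(v,P)$ be the event that $v\in V_S$ and $c_S\notin P$. Then
\begin{equation}\label{eq:likely}
\Pr[Z(v,P)]\ge\frac{a_v-x(P)}{k}.
\end{equation}
On this event $v$ ranks all of $P$ above $c_S$. So \eqref{eq:challenge} gives
\begin{equation}\label{eq:union}
|S\cap(P\cup P')|<t\qquad\text{on }Z(v,P)\cap Z(w,P').
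\end{equation}

\begin{lem}\label{lem:packing}
Let $j\in\{3,4\}$ and $\rho\ge k^{1/3}$, and let $N$ be an integer with $k/\rho\le N\le k$. Suppose that $\Pr[\err(B)\ge\rho]\le2k^{-4}$ for all $B\in\mathcal B_j$. Then $\mathcal B_j$ has an $(N,50\rho)$-cover.
\end{lem}

\begin{proof}
If $pk<3\rho$, every member has mass less than $3\rho+4$, and the single center $\emptyset$ suffices. Assume $pk\ge3\rho$. A maximal subfamily with pairwise distances greater than $50\rho$ is a cover of radius $50\rho$. It therefore suffices to rule out $B_1,\dots,B_N\in\mathcal B_j$ with $x(B_g\triangle B_h)>50\rho$ for all $g\ne h$.

Let $v_g$ attain the minimum defining $d(B_g)$, so that $a_{v_g}>pk-4$ and $|x(B_g)-pk|<4$. Let $P_g$ be the longest prefix of $v_g$ with $x(P_g)\le pk-3\rho$. Then $P_g\subseteq B_g$. Since every $x_c$ is less than $1$, we have $x(B_g\setminus P_g)\le3\rho+5\le4\rho$. By \eqref{eq:likely}, the event $Z_g=Z(v_g,P_g)$ satisfies
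\[
\Pr[Z_g]\ge\frac{3\rho-4}{k}\ge\frac2N .
\]

Take $g\ne h$, labeled so that $x(B_h\setminus B_g)>25\rho$. By the hypothesis and three uses of (R2), with probability at least $1-5k^{-4}$ we have
\begin{align*}
|S\cap B_g|&\ge pk-2\rho, & |S\cap(B_h\setminus B_g)|&\ge12\rho,\\
|S\cap(B_g\setminus P_g)|&\le5\rho, & |S\cap(B_h\setminus P_h)|&\le5\rho .
\end{align*}
Here we used that $180(\sqrt{bL}+L)\le b/4$ for all $b\ge4k^{1/3}$. These four inequalities imply
\[
|S\cap(P_g\cup P_h)|\ge pk-2\rho+12\rho-10\rho=pk>t .
\]
By \eqref{eq:union}, it follows that $\Pr[Z_g\cap Z_h]\le5k^{-4}$. Hence
\[
1\ge\sum_g\Pr[Z_g]-\sum_{g<h}\Pr[Z_g\cap Z_h]\ge2-5k^{-2}>1,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use Lemma \ref{lem:packing} in two rounds. First take $j=4$, $\rho=k^{11/20}$ and $N=s$. The hypothesis holds by (R2), because $x(B)\le k$. Since $50\rho\le k^{3/5}$, the family $\mathcal B_4$ is coarsely covered.

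Condition (R3) now gives $\Pr[\err(B)\ge k^{1/3}]\le2k^{-4}$ for all $B\in\mathcal B_3$. For each $i=0,\dots,I$, take $j=3$, $\rho=s2^{-i}$ and $N=2^is$. We have $\rho\ge s/(2L)\ge k^{1/3}$ and $k/\rho\le N\le2Ls\le k$, so the lemma applies. Thus $\mathcal B_3$ is finely covered.

Since $|V_S|\ge pn$ for all $S$, some voter $v$ has $a_v\ge pk$. Let $B$ be her longest prefix with $x(B)\le pk-1$. Then $x(B)>pk-2$, so $d(B)\le2$. By \eqref{eq:likely}, the event $Z(v,B)$ has probability at least $1/k$. On this event, \eqref{eq:union} with $w=v$ gives $|S\cap B|<t$, and so
\[
\err(B)>Kk^{1/4}-2\ge K_2k^{1/4}.
\]
By (R4), this has probability at most $2k^{-4}<1/k$. The contradiction proves the first assertion.

For the second, let $S$ be the committee just obtained and let $r\le p-Kk^{-3/4}$. Suppose that a group $V^*$ of at least $pn$ voters prefers $c\notin S$ to all of $S^*\subseteq S$. For some $v,w\in V^*$, at least $rk$ members of $S$ are ranked above $c$ by $v$ or $w$. None of these lies in $S^*$, so $|S^*|\le(1-r)k$.
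\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

For positive integers $h$ and $M$, define a complete party list election $E(h,M)$ whose lists and voters are both indexed by $\Z_h\times\Z_M$. Voter $(i,a)$ ranks the lists $(j,b)$, best first, in increasing lexicographic order of
\[
\bigl((j-i)\bmod h,\ (b-a)\bmod M\bigr).
\]
The lists with first coordinate $j$ form \emph{block} $j$. Fix an integer $1\le q\le h$. Given a committee $S$, let $z_j$ be its number of seats in block $j$, and put $W_j=z_{j-q+1}+\dots+z_j$, with indices modulo $h$.

\begin{lem}\label{lem:window}
Let $S$ be $(p,r)$-stable in $E(h,M)$. If $p\le q/h$, then $W_j\ge rk$ for all $j$. If $p\le\frac qh(1-\frac1M)$ and $z_j>0$, then $W_j\ge rk+1$.
\end{lem}

\begin{proof}
Consider the $qM$ voters $(i,a)$ with $i\in\{j-q+1,\dots,j\}$. They all prefer block $j$ to the $k-W_j$ members of $S$ outside blocks $j-q+1,\dots,j$. If $W_j<rk$, then $z_j<k$, so block $j$ has an unelected candidate. That candidate violates stability, which proves the first claim.

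For the second, note that $M\ge2$. Let $d\in S$ belong to list $(j,b)$. Then list $(j,b-1)$ has an unelected candidate $c$. Among the voters above, the $q(M-1)\ge pn$ with $a\ne b$ also prefer $c$ to $d$. Stability gives $k-W_j+1\le(1-r)k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t=\ceil{rk}\ge pk$. If $t=k$, take $h=q=1$ and an odd $M$ with $p\le1-1/M$. For a stable committee, Lemma \ref{lem:window} would give $k\ge rk+1>k$.

If $t<k$, write $t/k=\alpha/\beta$ in lowest terms, so that $\beta\ge2$. Choose an odd $h>k$ with $\alpha h\equiv-1\pmod\beta$. This is possible because the solutions form a residue class coprime to $\beta$. Let $q=(\alpha h+1)/\beta$. Then $q<h$, $\gcd(q,h)=1$ and $q/h>t/k\ge p$. Choose an odd $M$ with $p\le\frac qh(1-\frac1M)$.

Suppose $S$ is stable in $E(h,M)$, and put $e_j=W_j-t$. By Lemma \ref{lem:window} and integrality, $e_j\ge0$ for all $j$, and $e_j>0$ whenever $z_j>0$. The sum $W_j+W_{j-q}+\dots+W_{j-(\beta-1)q}$ runs over $\beta q=\alpha h+1$ consecutive blocks ending at $j$, so it equals $\alpha k+z_j$. Since $\beta t=\alpha k$,
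\[
z_j=e_j+e_{j-q}+\dots+e_{j-(\beta-1)q}.
\]
As $\beta\ge2$, this shows that $z_j>0$ implies $z_{j+q}\ge e_j>0$. Since $\gcd(q,h)=1$, all $h$ blocks have a seat. This contradicts $h>k$.
\end{proof}

\section{Proofs for Section \ref{sec:lists}}

\subsection*{Proof of Theorem \ref{thm:lists}}

As in \cite{SK}, we find fractional seat shares on the top component and round them. We improve both steps. The following standard fact combines Spencer's discrepancy theorem with the bound on linear discrepancy by hereditary discrepancy.

\begin{lem}[\cite{Spencer,LSV}]\label{lem:spencer}
There is an absolute constant $K_3$ such that, for every $A\in\{0,1\}^{(\ell+1)\times\ell}$ and $\phi\in[0,1]^\ell$, some $g\in\{0,1\}^\ell$ satisfies $\|A(g-\phi)\|_\infty\le K_3\sqrt\ell$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lists}]
Index the lists of the top component by $1,\dots,\ell$. Let $A_{ij}=1$ if a majority prefers list $i$ to list $j$, and $A_{ij}=0$ otherwise.

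\medskip\noindent\textbf{Fractional shares.}
Every finite symmetric two-player game has a symmetric equilibrium \cite{Nash}. For the payoff matrix $A$, this is a probability vector $x$ with $(Ax)_i\le x^\top Ax$ for all $i$. Since $A$ is the matrix of a tournament,
\[
(Ax)_i\le x^\top Ax=\frac12\Bigl(1-\sum_jx_j^2\Bigr)\le\frac12-\frac1{2\ell}.
\]

\medskip\noindent\textbf{Rounding.}
Let $K'=2K_3$ and $\eta=\min\{\ell/4,K'\sqrt\ell\}$. We find $z\in\Z_{\ge0}^\ell$ with sum $k$ and $(Az)_i\le k(Ax)_i+\eta$ for all $i$. Let $\phi_j$ be the fractional part of $kx_j$. Then $\tau=\sum_j\phi_j$ is an integer.

For the bound $\ell/4$, round up the $\tau$ coordinates of $kx$ with the largest fractional parts, and round down the others. These $\tau$ fractional parts sum to at least $\tau^2/\ell$. So the increases total at most $\tau-\tau^2/\ell\le\ell/4$.

For the bound $K'\sqrt\ell$, apply Lemma \ref{lem:spencer} to $A$ with an all-ones row appended. The vector $\floor{kx}+g$ has sum within $K_3\sqrt\ell$ of $k$. Add or remove at most that many seats to make the sum $k$. Each such change alters each row sum by at most $1$, so the total error is at most $2K_3\sqrt\ell$.

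\medskip\noindent\textbf{Stability.}
Let $S$ consist of the first $z_j$ candidates of each list $j$. Suppose that at least $n/2$ voters prefer $c\notin S$ to all of $S^*\subseteq S$. Since $n$ is odd, they form a strict majority. If the list of $c$ lies outside the top component, then $S^*=\emptyset$. Otherwise $c$ belongs to some list $i\le\ell$, and every voter ranks the elected members of that list above $c$. So $S^*$ lies in the lists $j$ with $A_{ij}=1$, and
\[
|S^*|\le(Az)_i\le k\Bigl(\frac12-\frac1{2\ell}\Bigr)+\eta\le(1-r)k .
\]

\medskip\noindent\textbf{Sharpness.}
For odd $\ell\ge3$, the election $E(\ell,1)$ has $\ell$ voters and $\ell$ lists. Each list beats the next one cyclically, so all lists lie in the top component. Take $q=(\ell+1)/2$. If a committee is $(\frac12,r)$-stable, Lemma \ref{lem:window} gives $\ell rk\le\sum_jW_j=qk$. Hence $r\le\frac12+\frac1{2\ell}$.
\end{proof}

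\end{document}
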